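\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathbb{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Gloc}{\Gamma^{\mathrm{loc}}}
\newcommand{\Gall}{\Gamma^{\mathrm{all}}}

\title{\Large\bf Local Strategy-proofness and a Manipulability Gap\\ for Anonymous Rules that Respect Supermajorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study anonymous social choice functions (scfs) that select an alternative whenever all but a fixed small share of the $n$ voters rank it first. We measure manipulability by the probability that a given voter can gain by misreporting, under the worst i.i.d.\ distribution of preferences. For every domain of strict preferences over finitely many alternatives, and every specification of the feasible misreports, there are only two possibilities. Either, for some share, manipulation can be eliminated for every $n$, or, for every share, the least manipulability is of order $n^{-1/2}$, the rate attained by plurality rule. When a voter can only swap two consecutively ranked alternatives, the first case holds if and only if the domain is \textit{top-acyclic}. This condition is also necessary and sufficient for a locally strategy-proof scf with no veto power to exist for some $n\geq 3$. When all misreports are feasible and the domain is connected and minimally rich, the first case holds if and only if the domain is single-peaked on a tree.
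\end{abstract}

\newpage

\section{Introduction}

The Gibbard--Satterthwaite Theorem (Gibbard (1973) and Satterthwaite (1975)) leaves the designer of a deterministic voting rule with several ways to avoid dictatorship. She may rely on a restriction of the voters' preferences, such as single-peakedness. She may rely on a restriction of the misreports that voters are able to make. Or she may accept manipulation, provided that it is rare. This paper determines what these three relaxations achieve when they are used together.

Our starting point is Panda, Pramanik and Saxena (2025), who combine the first two. They argue that local strategy-proofness, which rules out profitable swaps of two consecutively ranked alternatives, is the relevant constraint when voters cannot stray far from the truth. They then ask on which domains it forces a unanimous social choice function (scf) to be dictatorial. Their motivation is the prospect of designing desirable scfs on the remaining domains, and they propose extending the analysis to general networks of feasible misreports.

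Avoiding dictatorship is only a first step towards that goal. The non-dictatorial scfs in the proof of their necessity theorem ignore all but two voters. We ask for two basic properties of a public election. The scf should treat voters anonymously, and it should be \textit{$\eta$-unanimous}: an alternative ranked first by more than a share $1-\eta$ of the voters is selected. Here $\eta>0$ can be as small as one likes, but it does not depend on the number $n$ of voters. When can such an scf be locally strategy-proof? When it cannot, how rare can manipulation be made?

We measure manipulability by the probability that a given voter has a feasible and profitable misreport, maximized over all i.i.d.\ distributions of preferences on the domain. Plurality rule has manipulability $O(n^{-1/2})$. One might expect a range of better rates as the domain or the set of feasible misreports shrinks. We show that there is no such range. Throughout, preferences are strict and the finite set of alternatives is fixed. We prove three results.

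\begin{enumerate}
\item A Manipulability Gap: Fix any domain and any network of feasible misreports. Either there is an $\eta$ such that anonymous, $\eta$-unanimous and non-manipulable scfs exist for every $n$, or, for every $\eta$, the least manipulability of an anonymous and $\eta$-unanimous scf is of order $n^{-1/2}$ (Theorem \ref{thm:1}).

\item A Necessary and Sufficient Condition: For local strategy-proofness, the first case holds exactly on the \textit{top-acyclic} domains. On any other domain, no locally strategy-proof scf satisfies no veto power, even if we drop anonymity and allow lotteries (Theorem \ref{thm:2}).

\item Beyond Adjacent Misreports: On connected domains, we identify the dividing line for every network that contains the adjacent swaps (Theorem \ref{thm:3}). If the domain is also minimally rich and every misreport is feasible, an anonymous and $\eta$-unanimous scf can improve on the rate $n^{-1/2}$ if and only if the domain is single-peaked on a tree.
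\end{enumerate}

Informally, a domain is top-acyclic if, within each of its connected parts, the links formed by swapping the two best alternatives contain no cycle. This is far weaker than single-peakedness. A connected top-acyclic domain can contain more than half of all linear orders (Example \ref{ex:large}).

Theorem \ref{thm:1} follows from a rounding result for connected networks (Proposition \ref{P1}). An anonymous scf for a large electorate whose manipulability is a small multiple of $n^{-1/2}$ can be imitated by an \emph{exactly} non-manipulable scf for a small electorate. An impossibility for one electorate size therefore yields the sharp lower bound for all large sizes, however the impossibility was proved.

The quantitative result closest to ours is due to Xia (2023), who proves a lower bound of order $n^{-1/2}$ for Condorcet consistent rules on the unrestricted domain. His argument rescales an impossibility proof by $\sqrt n$, which is possible because the Condorcet criterion responds to margins of that size. Under $\eta$-unanimity, profiles with different prescribed outcomes can be order $n$ votes apart, and rescaling alone gives only a bound of order $1/n$. Closing this gap, without any knowledge of the domain, is the main technical step of the paper. Theorems \ref{thm:2} and \ref{thm:3} are closest to Chatterji, Sanver and Sen (2013) and Roy and Storcken (2019), who derive acyclicity conditions from strategy-proofness under richness assumptions.

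Section \ref{sec2} sets up the model. Section \ref{sec3} contains the gap theorem and the characterization for local strategy-proofness, and Section \ref{sec4} treats larger networks. Section \ref{sec5} compares the results with the literature and Section \ref{sec6} concludes. Proofs are in the Appendix.

\section{The Framework}\label{sec2}

There is a finite set $A$ of $m\geq 3$ alternatives. A \emph{domain} $\D$ is a non-empty set of linear orders over $A$. We write $a\,P\,b$ if $P\in\D$ ranks $a$ strictly above $b$, and $r_1(P)$ for the top of $P$. The domain is \emph{minimally rich} if every alternative is the top of some preference in it. Minimal richness is assumed only where it is stated.

An \emph{scf} for $n\geq1$ voters is a map $f:\D^n\to A$. It is \emph{anonymous} if it is invariant under permutations of the voters. For a profile $\bP=(P_1,\ldots,P_n)$, let $\pi(\bP)\in\Delta(\D)$ record the share of voters who have each preference.

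Two preferences are \emph{adjacent} if they differ by a swap of two consecutively ranked alternatives. Adjacency makes $\D$ a graph. Walks, paths, connectedness and components of a domain refer to this graph.

Following Kumar et al.\ (2021), we describe the feasible misreports by a graph, which we allow to be directed.

\begin{defn}
A \emph{network} on $\D$ is a set $\Gamma$ of ordered pairs of distinct preferences in $\D$. Voter $i$ can \emph{$\Gamma$-manipulate} $f$ at $\bP$ if $f(Q,\bP_{-i})\;P_i\;f(\bP)$ for some $Q$ with $(P_i,Q)\in\Gamma$. The scf $f$ is \emph{$\Gamma$-strategy-proof} if no voter can $\Gamma$-manipulate it at any profile.
\end{defn}

The network $\Gloc$ of all adjacent pairs gives \emph{local strategy-proofness} (see Carroll (2012) and Sato (2013)). The network $\Gall$ of all pairs gives \emph{strategy-proofness}. A network is \emph{connected} if it is a connected graph on $\D$ when directions are ignored.

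\begin{defn}
Let $\eta\in(0,1/2]$. An scf $f:\D^n\to A$ is \emph{$\eta$-unanimous} if $f(\bP)=a$ whenever more than $(1-\eta)n$ voters rank $a$ first. For $n\geq3$, it satisfies \emph{no veto power} if $f(\bP)=a$ whenever at least $n-1$ voters rank $a$ first.
\end{defn}

Both properties imply unanimity. The case $\eta=1/2$ is the majority criterion, and the requirement weakens as $\eta$ decreases.

\begin{defn}
The \emph{manipulability} of an anonymous scf $f:\D^n\to A$ is
\[
\mu_\Gamma(f)=\max_{p\in\Delta(\D)}\ \Pr\nolimits_p\big[\text{voter $1$ can $\Gamma$-manipulate $f$ at }\bP\big],
\]
where $P_1,\ldots,P_n$ are drawn independently from $p$. We write $\mu_n(\Gamma,\eta)$ for the minimum of $\mu_\Gamma(f)$ over all anonymous and $\eta$-unanimous scfs $f:\D^n\to A$.
\end{defn}

Thus $\mu_\Gamma(f)=0$ if and only if $f$ is $\Gamma$-strategy-proof, and $n\mu_\Gamma(f)$ is the largest expected number of voters who can manipulate. Taking the maximum over $p$ reflects a designer who knows the domain but not the distribution of opinion within it.

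The next example explains why we strengthen unanimity.

\begin{example}\label{ex:quo}
Let $n\geq3$. Let $f$ select the common top if all voters have the same top, and a fixed status quo otherwise. Nobody can gain when all tops agree. At any other profile, a voter can change the outcome only if she is the sole dissenter. Hence at most one voter can manipulate, and $\mu_\Gamma(f)\leq 1/n$ for every $\D$ and $\Gamma$. On the unrestricted domain $\mu_{\Gall}(f)$ is positive, so Theorem \ref{thm:1} below would be false with plain unanimity. This scf is rarely manipulable only because a single voter can block any change. \hfill$\blacksquare$
\end{example}

\section{Results}\label{sec3}

\subsection{A Manipulability Gap}

We write $\mu_n(\Gamma,\eta)=\Theta(n^{-1/2})$ if there are $c,C>0$, independent of $n$, such that $c/\sqrt n\leq\mu_n(\Gamma,\eta)\leq C/\sqrt n$ for all sufficiently large $n$.

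\begin{theorem}\label{thm:1}
Let $\D$ be any domain and $\Gamma$ any network on $\D$. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] There is an $\eta\in(0,1/2]$ such that $\mu_n(\Gamma,\eta)=0$ for every $n$.
\item[(b)] For every $\eta\in(0,1/2]$, we have $\mu_n(\Gamma,\eta)=\Theta(n^{-1/2})$.
\end{enumerate}
If $\Gamma$ is connected, the dichotomy holds for each $\eta$ separately: if $\mu_K(\Gamma,\eta)>0$ for one electorate size $K$, then $\mu_n(\Gamma,\eta)=\Theta(n^{-1/2})$.
\end{theorem}

The upper bound in (b) is attained by plurality rule. The lower bound comes from the following proposition, which involves no unanimity assumption.

\begin{prop}\label{P1}
Let $\Gamma$ be a connected network on $\D$, let $K\geq1$ be an integer and let $\theta\in(0,1)$. There exist $c>0$ and $n_0$ with the following property. If $n\geq n_0$ and $f:\D^n\to A$ is anonymous with $\mu_\Gamma(f)\leq c/\sqrt n$, then there is an anonymous and $\Gamma$-strategy-proof scf $g:\D^K\to A$ such that, for every $\bR\in\D^K$,
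\[
g(\bR)=f(\bP)\quad\text{for some }\bP\in\D^n\text{ with }\|\pi(\bP)-\pi(\bR)\|_1\leq\theta .
\]
\end{prop}

Here is the idea of the proof. An anonymous scf is a function on the lattice of vote counts. We cut this lattice into cells of side about $\sqrt n$, and call a cell pure if one outcome fills three quarters of it and mixed otherwise. As we move through the cells in the direction of a feasible misreport, the outcome can improve for the misreporting type, but only slowly. Such a wrong change of outcome needs a long run of mixed cells. On the other hand, we show that every mixed cell away from the boundary lies near a change of outcome between pure cells. Since there are only $m$ outcomes, a line of cells can contain many changes only if it contains many wrong ones. Together these estimates show that mixed cells are rare and that most lines contain no wrong change at all. We then read off $g$ from a coarse grid of cells that avoids the exceptions.

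Recall that a domain is \emph{dictatorial} if every unanimous and strategy-proof scf on it is a dictatorship. If the domain has two different tops, no dictatorship with two voters is anonymous. Theorem \ref{thm:1} therefore gives the following.

\begin{remark}\label{R1}
On every minimally rich dictatorial domain, $\mu_n(\Gall,\eta)=\Theta(n^{-1/2})$ for every $\eta$. This covers the linked domains of Aswal, Chatterji and Sen (2003), the circular domains of Sato (2010), and the domains in Theorem 3 of Panda, Pramanik and Saxena (2025).
\end{remark}

\subsection{A Necessary and Sufficient Condition}

We now determine which case of Theorem \ref{thm:1} applies to local strategy-proofness. We use a graph that appears in the proofs of Panda, Pramanik and Saxena (2025). The vertices of $G(\D)$ are the tops of the preferences in $\D$. Distinct vertices $a$ and $b$ form an edge if they are the tops of two adjacent preferences in $\D$. If $\D$ is connected, then so is $G(\D)$.

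\begin{defn}
A domain $\D$ is \textbf{top-acyclic} if $G(\D')$ is a tree for every component $\D'$ of $\D$.
\end{defn}

\begin{example}\label{ex:large}
Let $A=\{a_1,\ldots,a_m\}$. Let $\D^*$ consist of all preferences whose first alternative $a_i$ and second alternative $a_j$ satisfy $j\geq i-1$. Alternatives below the second position can be rearranged freely, two admissible second alternatives can be exchanged, and the first two alternatives can be exchanged exactly when $|i-j|=1$. Hence $\D^*$ is connected and $G(\D^*)$ is the path $a_1,\ldots,a_m$. So $\D^*$ is top-acyclic, and it has $m!/2+(m-1)!$ elements.

No connected top-acyclic domain $\D$ is larger. Pair each linear order with the one obtained by swapping its first two alternatives. Both members of a pair can lie in $\D$ only if these two alternatives form an edge of $G(\D)$. There are at most $m-1$ edges, and each accounts for $(m-2)!$ pairs. \hfill$\blacksquare$
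\end{example}

\begin{example}\label{ex:cycle}
Let $A=\{1,2,3,4\}$ and list each preference from best to worst. The domain
\[
\{1234,\ 2134,\ 2314,\ 3214,\ 3241,\ 3421,\ 4321,\ 4312,\ 4132,\ 1432\}
\]
is Example 7 of Panda, Pramanik and Saxena (2025). It violates their necessary condition for dictatorship, so it admits a unanimous, non-dictatorial and locally strategy-proof scf. However, it is connected and its graph is the cycle $1,2,3,4,1$. It is therefore not top-acyclic. \hfill$\blacksquare$
\end{example}

A \emph{random scf} is a map $\varphi:\D^n\to\Delta(A)$. It is locally strategy-proof if no adjacent misreport increases the probability of an upper contour set of the voter's true preference. It satisfies no veto power if an alternative ranked first by at least $n-1$ voters has probability one. Every scf is a random scf.

\begin{theorem}\label{thm:2}
For any domain $\D$, the following are equivalent.
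\begin{enumerate}
\item[(i)] $\D$ is top-acyclic.
\item[(ii)] There is an $\eta\in(0,1/2]$ such that an anonymous, $\eta$-unanimous and locally strategy-proof scf exists for every $n$.
\item[(iii)] For some $n\geq3$, there is a locally strategy-proof scf satisfying no veto power.
\item[(iv)] For some $n\geq3$, there is a locally strategy-proof random scf satisfying no veto power.
\end{enumerate}
If $\D$ is connected and top-acyclic, (ii) holds with $\eta=1/2$. If $\D$ is not top-acyclic, then $\mu_n(\Gloc,\eta)=\Theta(n^{-1/2})$ for every $\eta\in(0,1/2]$.
\end{theorem}

On a connected top-acyclic domain, the median of the voters' tops in $G(\D)$ has the properties in (ii). For the converse, we record the net probability that passes between each pair of alternatives as voters make adjacent swaps. This flow does not depend on the order in which different voters move. Suppose all voters follow the same walk between two preferences with the same top. If they move together, the flow follows the tops along the walk. If they go one after another, no veto power keeps the outcome constant and the flow is zero. Comparing the two orders rules out cycles.

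\section{Beyond Adjacent Misreports}\label{sec4}

Suppose now that voters can make all adjacent misreports and possibly others. On a connected domain, each additional misreport imposes one explicit restriction. We say that $P$ \emph{declines} along a path $(a^1,\ldots,a^t)$ if $a^j\,P\,a^{j+1}$ for all $j<t$.

\begin{theorem}\label{thm:3}
Let $\D$ be connected and let $\Gamma\supseteq\Gloc$. Case (a) of Theorem \ref{thm:1} holds if and only if $G(\D)$ is a tree and, for every $(P,Q)\in\Gamma$, the preference $P$ declines along the path from $r_1(P)$ to $r_1(Q)$ in $G(\D)$. It then holds with $\eta=1/2$.
\end{theorem}

The proof of necessity uses a third order of moves, in which the voters follow a path from $P$ to $Q$ in a staggered formation. One round of moves then has the same effect on the vote counts as a single misreport of $P$ as $Q$.

A domain is \emph{single-peaked on a tree} (Demange (1982)) if there is a tree with vertex set $A$ such that every preference in the domain declines along every path starting at its top.

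\begin{corollary}\label{cor}
Let $\D$ be connected and minimally rich. If $\D$ is single-peaked on a tree, then $\mu_n(\Gall,1/2)=0$ for every $n$. Otherwise, $\mu_n(\Gall,\eta)=\Theta(n^{-1/2})$ for every $\eta\in(0,1/2]$.
\end{corollary}

The domain $\D^*$ of Example \ref{ex:large} shows how much the limits on reporting can matter. If only adjacent misreports are feasible, manipulation can be eliminated. But $\D^*$ contains preferences that begin with $a_1,a_3$, and these do not decline along $G(\D^*)$. If all misreports are feasible, Theorem \ref{thm:3} shows that no anonymous and $\eta$-unanimous scf improves on plurality rule by more than a constant factor in large electorates.

\section{Discussion}\label{sec5}

\subsection{Results on the Frequency of Manipulation}

Friedgut et al.\ (2011), Isaksson, Kindler and Mossel (2012) and Mossel and R\'acz (2015) prove quantitative versions of the Gibbard--Satterthwaite Theorem for the uniform distribution on the unrestricted domain. Their results do not require anonymity, and the last two give bounds that are polynomial in $1/m$ as well as $1/n$. Theorem \ref{thm:1} requires anonymity and takes the worst i.i.d.\ distribution, and we make no claim about the dependence of its constants on the domain. In return, it gives the exact order in $n$ for every domain and network.

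Xia (2023) obtains the rate $n^{-1/2}$ for the conflict between the Condorcet criterion and strategy-proofness on the unrestricted domain, under a class of distributions that includes the uniform one. He also suggests applying his method to other impossibility theorems. The last step in the proof of Proposition \ref{P1}, which averages over translated copies of a small electorate, is in the spirit of that method. The preceding steps are what allow copies at scale $n$ rather than $\sqrt n$.

Carroll (2013) also evaluates anonymous rules under the worst i.i.d.\ beliefs, with plurality rule as a benchmark. He works on the unrestricted domain and measures the expected gain from a misreport chosen before the other votes are known. Gains and losses can cancel in his measure but not in ours, so our lower bounds do not imply bounds for his.

\subsection{Existing Results on Domains that Admit Desirable Rules}

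Hong and Kim (2023) and Panda, Pramanik and Saxena (2025) study when unanimity and local strategy-proofness imply dictatorship. Theorem \ref{thm:2} concerns a different boundary. By Lemma 1 of the latter paper, every minimally rich domain satisfying their condition of being connected with distinct neighbours has a cycle in $G(\D)$. Example \ref{ex:cycle} shows that a cycle can be present even when non-dictatorial scfs exist. On such a domain, every locally strategy-proof scf with $n\geq3$ fails, at some profile, to select an alternative that at least $n-1$ voters rank first.

Chatterji, Sanver and Sen (2013) derive semi-single-peakedness on a tree from the existence of an anonymous, unanimous, tops-only and strategy-proof scf on a rich domain; see also Chatterji and Zeng (2023). Chatterji, Sen and Zeng (2016) obtain single-peakedness on a tree from random tops-only rules with a compromise property, and Bhattacharya and Pramanik (2026) obtain it from the strategy-proofness of a specified family of rules. Roy and Storcken (2019) show, under top-connectedness and further richness conditions, that anonymous, unanimous and strategy-proof scfs exclude circuits of tops. Theorem \ref{thm:2} uses no veto power in place of anonymity and unanimity. It imposes only local incentive constraints and assumes neither tops-onlyness nor richness. Corollary \ref{cor} adds that, on connected and minimally rich domains, single-peakedness is necessary even for improving on the rate of plurality rule.

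The flow argument is a discrete analogue of the topological obstructions in Chichilnisky and Heal (1983); see also Baryshnikov and Root (2023). The description of the effect of an adjacent swap on a lottery goes back to Gibbard (1977). Farace (2026) uses the commutation of swaps by different voters to analyse random rules on isometric domains.

\section{Conclusion}\label{sec6}

For anonymous scfs that respect a fixed supermajority, restrictions on preferences and on misreports either allow manipulation to be eliminated or leave the optimal rate at $n^{-1/2}$. For adjacent misreports, the dividing line is top-acyclicity. For arbitrary misreports on a connected and minimally rich domain, it is single-peakedness on a tree.

Two questions are left open. Theorem \ref{thm:1} applies to strategy-proofness on disconnected domains, but we do not describe the dividing line there. We also do not determine the optimal rates under symmetry requirements weaker than anonymity.

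\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aswal, N., S. Chatterji and A. Sen (2003): ``Dictatorial domains,'' \emph{Economic Theory}, 22, 45--62.

Baryshnikov, Y. and J. Root (2023): ``A topological proof of the Gibbard--Satterthwaite theorem,'' arXiv:2309.03123.

Bhattacharya, M. and A. Pramanik (2026): ``A simple characterization of single-peaked domains,'' arXiv:2604.26563.

Carroll, G. (2012): ``When are local incentive constraints sufficient?'' \emph{Econometrica}, 80, 661--686.

Carroll, G. (2013): ``A quantitative approach to incentives: Application to voting rules,'' working paper.

Chatterji, S., R. Sanver and A. Sen (2013): ``On domains that admit well-behaved strategy-proof social choice functions,'' \emph{Journal of Economic Theory}, 148, 1050--1073.

Chatterji, S., A. Sen and H. Zeng (2016): ``A characterization of single-peaked preferences via random social choice functions,'' \emph{Theoretical Economics}, 11, 711--733.

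Chatterji, S. and H. Zeng (2023): ``A taxonomy of non-dictatorial unidimensional domains,'' \emph{Games and Economic Behavior}, 137, 228--269.

Chichilnisky, G. and G. Heal (1983): ``Necessary and sufficient conditions for a resolution of the social choice paradox,'' \emph{Journal of Economic Theory}, 31, 68--87.

Demange, G. (1982): ``Single-peaked orders on a tree,'' \emph{Mathematical Social Sciences}, 3, 389--396.

Farace, G. (2026): ``Rows and columns: Gibbard's theorems on restricted domains,'' arXiv:2612.31716.

Friedgut, E., G. Kalai, N. Keller and N. Nisan (2011): ``A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives,'' \emph{SIAM Journal on Computing}, 40, 934--952.

Gibbard, A. (1973): ``Manipulation of voting schemes: A general result,'' \emph{Econometrica}, 41, 587--601.

Gibbard, A. (1977): ``Manipulation of schemes that mix voting with chance,'' \emph{Econometrica}, 45, 665--681.

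Hong, M. and S. Kim (2023): ``Unanimity and local incentive compatibility in sparsely connected domains,'' \emph{Social Choice and Welfare}, 61, 385--411.

Isaksson, M., G. Kindler and E. Mossel (2012): ``The geometry of manipulation: A quantitative proof of the Gibbard--Satterthwaite theorem,'' \emph{Combinatorica}, 32, 221--250.

Kumar, U., S. Roy, A. Sen, S. Yadav and H. Zeng (2021): ``Local-global equivalence in voting models: A characterization and applications,'' \emph{Theoretical Economics}, 16, 1195--1220.

Mossel, E. and M. Z. R\'acz (2015): ``A quantitative Gibbard--Satterthwaite theorem without neutrality,'' \emph{Combinatorica}, 35, 317--387.

Moulin, H. (1980): ``On strategy-proofness and single peakedness,'' \emph{Public Choice}, 35, 437--455.

Panda, A., A. Pramanik and R. Saxena (2025): ``Local strategy-proofness and dictatorship,'' arXiv:2507.00913.

Roy, S. and T. Storcken (2019): ``A characterization of possibility domains in strategic voting,'' \emph{Journal of Mathematical Economics}, 84, 46--55.

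Sato, S. (2010): ``Circular domains,'' \emph{Review of Economic Design}, 14, 331--342.

Sato, S. (2013): ``A sufficient condition for the equivalence of strategy-proofness and nonmanipulability by preferences adjacent to the sincere one,'' \emph{Journal of Economic Theory}, 148, 259--278.

Satterthwaite, M. A. (1975): ``Strategy-proofness and Arrow's conditions,'' \emph{Journal of Economic Theory}, 10, 187--217.

Xia, L. (2023): ``Semi-random impossibilities of Condorcet criterion,'' \emph{Proceedings of the AAAI Conference on Artificial Intelligence}; arXiv:2107.06435.

\endgroup

\newpage
\appendix
\section*{Appendix}

\subsection*{1. The Proof of Proposition \ref{P1} and Theorem \ref{thm:1}}

\subsubsection*{1.1 The Proof of Proposition \ref{P1}}

If $|\D|=1$, take $g$ to be the constant value of $f$. So let
\[
d=|\D|\geq2,\qquad k=d-1,\qquad \delta=\frac{\theta}{8d},\qquad \ell=\lceil\sqrt n\,\rceil .
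\]
Let $\varepsilon\in(0,1/4]$ be a small constant. We impose finitely many upper bounds on it below, all depending only on $m,d,K$ and $\theta$. Throughout, $n$ is sufficiently large in terms of these parameters. The constants $C_1$ and $C_2$ depend only on $m$ and $d$.

\medskip\noindent\textbf{Points and cells.}
A \emph{point} is a vector $x\in\mathbb Z^{\D}$ whose entries sum to $n$. For a non-negative point $x$, let $f(x)$ be the outcome when $x_P$ voters report $P$, for each $P\in\D$. Call $x$ \emph{bad} if some voter can $\Gamma$-manipulate at such a profile. Write $e_P$ for the unit vectors. If $(P,Q)\in\Gamma$, $x_P\geq1$ and $x$ is not bad, then
\begin{equation}\label{eq:mono}
f(x+e_Q-e_P)\text{ is no better than }f(x)\text{ according to }P .
\end{equation}

Choose pairs $(P^j,Q^j)\in\Gamma$, $j=1,\ldots,k$, that form a spanning tree of $\D$ when directions are ignored. The \emph{basic directions} $v_j=e_{Q^j}-e_{P^j}$ form a basis of the lattice $Z$ of integer vectors whose entries sum to zero, since every $e_Q-e_P$ is a signed sum of them. Fix a point $x^0$. For $y\in Z$, put $x(y)=x^0+\ell y$ and define \emph{cell $y$} to be the set
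\[
\Big\{x(y)+\sum_{j=1}^k t_jv_j:\ t_1,\ldots,t_k\in\{0,\ldots,\ell-1\}\Big\}.
\]
The cells partition the points, and each has $\ell^k$ elements. We use only the cells in
\[
Y=\{y\in Z:\ x(y)_P\geq\delta n\text{ for all }P\in\D\}.
\]
Each entry of $y$ takes at most $n/\ell+1\leq2\ell$ values on $Y$. Call a point $x$ \emph{near} $y\in Y$ if $\|x-x(y)\|_\infty\leq d\ell$. All entries of such a point are at least $\delta n/2$. If $x$ is in cell $y$ and $0\leq t\leq\ell$, then $x+t(e_Q-e_P)$ is near $y$ for all $P,Q\in\D$.

\begin{claim}\label{C1}
There is a $c>0$, independent of $n$ and $f$, such that $\mu_\Gamma(f)\leq c/\sqrt n$ implies that at most $\varepsilon\ell^{k-1}$ bad points are near any given $y\in Y$.
\end{claim}

\begin{proof}
Draw the preferences from $p=x(y)/n$, and let $x$ be near $y$. By Stirling's formula, the vector of counts equals $x$ with probability at least
\[
e^{-d}\,n^{-k/2}\exp\Big(-\sum_P x_P\log\frac{x_P}{np_P}\Big).
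\]
Since $\log s\leq s-1$, the sum is at most $\sum_P(x_P-np_P)^2/(np_P)\leq 4d^3/\delta$. So the probability is at least $c_1\ell^{-k}$, where $c_1=\exp(-d-4d^3/\delta)$.

If $x$ is bad, then by anonymity all voters of some type $P$ can manipulate. Given the counts $x$, voter $1$ has this type with probability $x_P/n\geq\delta/2$. If $b$ bad points are near $y$, it follows that
\[
b\,c_1\ell^{-k}\delta/2\ \leq\ \mu_\Gamma(f)\ \leq\ 2c/\ell .
\]
Take $c=\varepsilon c_1\delta/4$.
\end{proof}

From now on we assume that $\mu_\Gamma(f)\leq c/\sqrt n$.

\medskip\noindent\textbf{Colours and switches.}
A cell in $Y$ is \emph{pure} with \emph{colour} $a$ if $f=a$ on at least three quarters of its points. A cell with no colour is \emph{mixed}. Let $X$ be the number of mixed cells in $Y$.

Fix $(P,Q)\in\Gamma$ and put $v=e_Q-e_P$. A \emph{row} in direction $v$ is a non-empty set of the form $Y\cap\{y+tv:t\in\mathbb Z\}$, ordered by $t$. Since $Y$ is defined by linear inequalities, the values of $t$ in a row are consecutive. A row is determined by the $k-1$ entries other than those of $P$ and $Q$. So there are at most $(2\ell)^{k-1}$ rows in direction $v$, each with at most $2\ell$ cells.

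A \emph{switch} is a pair of pure cells in a row that have different colours and no pure cell between them. It is \emph{wrong} if $P$ prefers the later colour to the earlier one.

We use the following observation twice. Consider a sequence of alternatives in which at most $w$ steps are improvements according to some linear order. Then
\begin{equation}\label{eq:changes}
\text{the sequence changes value at most } w+(m-1)(w+1)\leq m(w+1)\text{ times.}
\end{equation}

\begin{claim}\label{C2}
For each $(P,Q)\in\Gamma$, there are at most $4\varepsilon X$ wrong switches in direction $v=e_Q-e_P$.
\end{claim}

\begin{proof}
Let $U$ be an upper contour set of $P$, and let $\phi(y)$ be the fraction of cell $y$ on which $f\in U$. Suppose $y,y+v\in Y$. The map $x\mapsto x+\ell v$ is a bijection from cell $y$ to cell $y+v$. By \eqref{eq:mono}, $f(x+\ell v)\in U$ implies $f(x)\in U$, unless one of $x,x+v,\ldots,x+(\ell-1)v$ is bad. These points are near $y$, and each bad point occurs in this list for at most $\ell$ values of $x$. By Claim \ref{C1},
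\[
\phi(y+v)\leq\phi(y)+\varepsilon .
\]

Now take a wrong switch with earlier colour $a$, and let $U=\{z:z\,P\,a\}$. Across the switch, $\phi$ rises from at most $1/4$ to at least $3/4$. Hence at least $1/(2\varepsilon)-1\geq1/(4\varepsilon)$ cells lie strictly between its two ends, and all of them are mixed. Different switches in direction $v$ enclose disjoint sets of cells. The claim follows.
\end{proof}

Choose an integer $L\geq1$, depending only on $m$ and $d$, such that $H=2L+1$ satisfies
\begin{equation}\label{eq:L}
6^k\cdot\frac{18k^2m}{H}\leq\frac18 .
\end{equation}
We require that
\begin{equation}\label{eq:eps}
8km\,3^kH^k\varepsilon\leq1 .
\end{equation}
The \emph{block} around $y$ consists of the $H^k$ cells $y+\sum_js_jv_j$ with integers $|s_j|\leq L$.

\begin{claim}\label{C3}
Suppose that cell $y$ is mixed and that the block around $y$ is contained in $Y$. Then the block contains both cells of a switch in a basic direction.
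\end{claim}

\begin{proof}
Suppose that the block contains no such switch. We show that cell $y$ is pure. We use coordinates with respect to $v_1,\ldots,v_k$, and lines are parallel to these directions. The union of the cells in the block is a cube $B$ of side $H\ell$. By Claim \ref{C1}, it contains at most $H^k\varepsilon\ell^{k-1}$ bad points.

\medskip\noindent
\emph{Step 1: Most cells in the block are almost constant.} Call a pair $\{x,x+v_j\}\subseteq B$ \emph{split} if $f(x)\neq f(x+v_j)$. By \eqref{eq:mono} and \eqref{eq:changes}, a line of $B$ with $b$ bad points contains at most $m(b+1)$ split pairs. Since $H\varepsilon\leq1$, the number of split pairs is at most
\[
km\big((H\ell)^{k-1}+H^k\varepsilon\ell^{k-1}\big)\leq 2km(H\ell)^{k-1}.
\]

Let the \emph{impurity} of a cell be the fraction of its points at which $f$ differs from its most frequent value on the cell. Consider a cell that contains $s$ split pairs. Take two independent uniform points of the cell, and move from the first to the second by changing one coordinate at a time. The $j$th move takes place on a uniformly distributed one of the $\ell^{k-1}$ lines of the cell in direction $v_j$. It changes the outcome only if that line contains a split pair. So the two points have different outcomes with probability at most $s/\ell^{k-1}$. This probability is at least the impurity of the cell.

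It follows that the average impurity in the block is at most $2km/H$. A mixed cell has impurity above $1/4$, so the fraction of mixed cells in the block is at most $8km/H$.

\medskip\noindent
\emph{Step 2: One outcome fills most of $B$.} By assumption, two pure cells of the block on a common row in a basic direction have the same colour. Take two independent uniform cells of the block, and again pass from one to the other by changing one coordinate at a time. Each of the $k+1$ cells in this sequence is uniformly distributed. With probability at least $1-8k(k+1)m/H$, all of them are pure, and then they have the same colour. So at least this fraction of the cells share one colour $z$. Adding the impurities of these cells, the fraction of $B$ on which $f\neq z$ is at most
\[
\frac{8k(k+1)m+2km}{H}\leq\frac{18k^2m}{H}.
\]

\medskip\noindent
\emph{Step 3: The same outcome fills most of cell $y$.} Choose $x$ uniformly in cell $y$. Independently choose $t_j^-$ and $t_j^+$, for $j=1,\ldots,k$, uniformly in $\{1,\ldots,L\ell\}$. Consider the grid of $3^k$ points
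\[
x+\sum_j\tau_jv_j,\qquad \tau_j\in\{-t_j^-,0,t_j^+\},
\]
which lies in $B$. Its \emph{corners} are the $2^k$ points with all $\tau_j\neq0$. A given corner equals any specified point with probability at most $(L\ell)^{-k}$. Since $H\leq3L$, Step 2 and \eqref{eq:L} show that some corner has an outcome other than $z$ with probability at most $1/8$.

There are $k3^{k-1}$ lines of $B$ through grid points. Each of them equals any specified line with probability at most $\ell^{-(k-1)}$, as we see by conditioning on the numbers $t_j^\pm$. So each contains a bad point with probability at most $H^k\varepsilon$. By \eqref{eq:eps}, the probability that at least one of them does is at most $1/8$.

Suppose that neither event occurs. By \eqref{eq:mono}, $f$ is monotone along each of these lines with respect to a linear order. So a grid point that lies on such a line between two points with outcome $z$ also has outcome $z$. Starting from the corners, induction on the number of zero coordinates $\tau_j$ gives $f(x)=z$. Hence $f(x)=z$ with probability at least $3/4$, and cell $y$ is pure.
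\end{proof}

Call a cell in $Y$ \emph{regular} if it is pure and, for every $(P,Q)\in\Gamma$, its row in direction $e_Q-e_P$ has no wrong switch.

\begin{claim}\label{C4}
At most $C_2(\varepsilon+1/\ell)\,\ell^k$ cells in $Y$ are not regular.
\end{claim}

\begin{proof}
By \eqref{eq:changes} and Claim \ref{C2}, the number of switches in basic directions is at most $km\big((2\ell)^{k-1}+4\varepsilon X\big)$. Each of them lies in at most $H^k$ blocks.

If the block around $y\in Y$ is not contained in $Y$, then some entry of $x(y)$ lies in $[\delta n,\delta n+kL\ell)$. There are at most $dkL(2\ell)^{k-1}$ such cells. Claim \ref{C3} therefore gives
\[
X\ \leq\ dkL(2\ell)^{k-1}+H^kkm\big((2\ell)^{k-1}+4\varepsilon X\big).
\]
By \eqref{eq:eps}, the coefficient of $X$ on the right is at most $1/2$. Hence $X\leq C_1\ell^{k-1}$, where $C_1$ does not depend on $\varepsilon$.

By Claim \ref{C2} again, at most $4\varepsilon C_1\ell^{k-1}$ rows in any one direction have a wrong switch. There are at most $d^2$ directions, and a row has at most $2\ell$ cells. So at most $C_1\ell^{k-1}+8d^2C_1\varepsilon\ell^k$ cells are not regular.
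\end{proof}

\noindent\textbf{Construction of $g$.}
For $\bR\in\D^K$, let $N(\bR)=K\pi(\bR)$ be its vector of counts. Put
\[
t=\Big\lfloor\frac{(1-\theta/4)n}{K\ell}\Big\rfloor,\qquad \rho=n-K\ell t .
\]
For large $n$ we have $t\geq1$ and $\theta n/4\leq\rho\leq\theta n/3$. Fix $\bR^0\in\D^K$. For $y\in Z$ define
\[
y_{\bR}=y+t\big(N(\bR)-N(\bR^0)\big),\qquad u(y)=x(y)-\ell tN(\bR^0).
\]
Then $x(y_\bR)=\ell tN(\bR)+u(y)$, and the entries of $u(y)$ sum to $\rho$. Call $y$ \emph{admissible} if every entry of $u(y)$ is at least $\delta n$. In that case $y_\bR\in Y$ for all $\bR$.

Since $\rho\geq2d\delta n$, the vector $y$ is admissible whenever the first $k$ entries of $u(y)$ lie in $[\delta n,2\delta n]$. The first $k$ entries of $y$ are free integers. So there are at least $\lfloor\delta n/\ell\rfloor^k\geq(\delta\ell/2)^k$ admissible vectors.

For each $\bR$, the map $y\mapsto y_\bR$ is injective. By Claim \ref{C4}, at most $d^KC_2(\varepsilon+1/\ell)\ell^k$ admissible vectors $y$ have some $y_\bR$ that is not regular. Our last requirement on $\varepsilon$ is $2d^KC_2\varepsilon<(\delta/2)^k$. Once $1/\ell\leq\varepsilon$, there is an admissible $y$ for which every $y_\bR$ is regular. Fix such a $y$, and let $g(\bR)$ be the colour of cell $y_\bR$.

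The scf $g$ is anonymous. Suppose that $\bR'$ arises from $\bR$ when one voter replaces $P$ by $Q$, where $(P,Q)\in\Gamma$. Then $y_{\bR'}=y_\bR+t(e_Q-e_P)$ is a later cell in the same row as $y_\bR$. This row has no wrong switch, so $g(\bR')$ is no better than $g(\bR)$ according to $P$. Thus $g$ is $\Gamma$-strategy-proof.

Finally, cell $y_\bR$ contains a point $x$ with $f(x)=g(\bR)$, and for large $n$,
\[
\Big\|\frac xn-\pi(\bR)\Big\|_1\ \leq\ \Big(1-\frac{K\ell t}{n}\Big)+\frac{\|u(y)\|_1}{n}+\frac{\|x-x(y_\bR)\|_1}{n}\ \leq\ \frac{2\rho+2k\ell}{n}\ \leq\ \theta .
\]
This proves Proposition \ref{P1}. \qed

\subsubsection*{1.2 The Proof of Theorem \ref{thm:1}}

\begin{lemma}\label{L1}
For every $\D$, $\Gamma$, $\eta\in(0,1/2]$ and $n\geq2$, we have $\mu_n(\Gamma,\eta)\leq 2m^2\sqrt{m/(n-1)}$.
\end{lemma}

\begin{proof}
Plurality rule with a fixed tie-breaking order is anonymous and $1/2$-unanimous. Let $N_a$ be the number of voters other than voter $1$ who rank $a$ first. Voter $1$ can affect the outcome only if there are distinct $a,b$ with $|N_a-N_b|\leq1$ and $N_a+N_b\geq(n-1)/m$. Given $N_a+N_b=s$, the variable $N_a$ is binomial with $s$ trials and some success probability $q$. So the conditional probability that $|N_a-N_b|\leq1$ is
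\[
\binom{s}{\lfloor s/2\rfloor}\big(q(1-q)\big)^{\lfloor s/2\rfloor}\ \leq\ 2\binom{s}{\lfloor s/2\rfloor}2^{-s}\ \leq\ \frac{2}{\sqrt s}.
\]
Summing over the pairs $a,b$ gives the bound.
\end{proof}

\begin{lemma}\label{L2}
Let $\D_1,\ldots,\D_s$ be the components of the network $\Gamma$, with directions ignored. Suppose that each $\D_j$ admits an anonymous, $\eta$-unanimous and $\Gamma$-strategy-proof scf for every number of voters. Then $\mu_n(\Gamma,\eta/s)=0$ for every $n$.
\end{lemma}

\begin{proof}
At each profile, select the component that contains the most reports, breaking ties by index. Apply the scf for that component to the $n'\geq n/s$ voters in it. The resulting scf is anonymous. It is $\Gamma$-strategy-proof because no feasible misreport changes a voter's component. If fewer than $\eta n/s$ voters have a top other than $a$, then fewer than $\eta n'$ of the selected voters do, and the outcome is $a$.
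\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
First let $\Gamma$ be connected, and suppose that $\mu_K(\Gamma,\eta)>0$. Choose $\theta\in(0,1)$ such that $j/K-\theta>1-\eta$ for every integer $j$ with $j/K>1-\eta$. Let $c$ and $n_0$ be given by Proposition \ref{P1}. Suppose that $n\geq n_0$ and that some anonymous and $\eta$-unanimous $f:\D^n\to A$ has $\mu_\Gamma(f)\leq c/\sqrt n$. Let $g$ be the resulting scf for $K$ voters.

If more than $(1-\eta)K$ voters rank $a$ first at $\bR$, then more than $(1-\eta)n$ voters do so at any $\bP$ with $\|\pi(\bP)-\pi(\bR)\|_1\leq\theta$. Hence $g(\bR)=a$. So $g$ is anonymous, $\eta$-unanimous and $\Gamma$-strategy-proof, which contradicts $\mu_K(\Gamma,\eta)>0$. Together with Lemma \ref{L1}, this gives $\mu_n(\Gamma,\eta)=\Theta(n^{-1/2})$.

Now let $\Gamma$ be arbitrary. Clearly (a) and (b) cannot both hold. If (b) fails, Lemma \ref{L1} implies that $\liminf_n\sqrt n\,\mu_n(\Gamma,\eta)=0$ for some $\eta$. Restricting an scf to the profiles from one component of $\Gamma$ preserves anonymity and $\eta$-unanimity, and does not increase manipulability. By the connected case, every component satisfies the hypothesis of Lemma \ref{L2}. Hence (a) holds.
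\end{proof}

\subsection*{2. The Proof of Theorem \ref{thm:2} and Theorem \ref{thm:3}}

\subsubsection*{2.1 Medians and Flows}

The first lemma is the usual median argument (see Moulin (1980) and Demange (1982)), applied only to the feasible misreports.

\begin{lemma}\label{L3}
Suppose that $G(\D)$ is a tree and that, for every $(P,Q)\in\Gamma$, the preference $P$ declines along the path from $r_1(P)$ to $r_1(Q)$. Then $\mu_n(\Gamma,1/2)=0$ for every $n$.
\end{lemma}

\begin{proof}
Place one vote at each voter's top. If $n$ is even, add one vote at a fixed vertex. Direct each edge towards the side of the tree that has a majority of the votes. No vertex has two outgoing edges, since two disjoint sets cannot both have a majority. There is one more vertex than there are edges, so exactly one vertex has no outgoing edge, and all edges point towards it. Select this vertex. The scf is anonymous and $1/2$-unanimous.

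Suppose that a voter replaces $P$ by $Q$, where $(P,Q)\in\Gamma$, and that the outcome changes from $a$ to $b$. Every edge on the path from $a$ to $b$ reverses its direction. An edge can reverse only if it is on the path from $r_1(P)$ to $r_1(Q)$, and it then turns towards $r_1(Q)$. So the first path is a subpath of the second, traversed in the same direction. Hence $a\,P\,b$.
\end{proof}

Let $V$ be a real vector space with one basis vector for each unordered pair of distinct alternatives. Fix an orientation $(a,b)$ of each pair, and write $[a,b]$ for its basis vector. Put $[b,a]=-[a,b]$ and $[a,a]=0$. Let $\partial:V\to\mathbb R^A$ be the linear map with $\partial[a,b]=\mathbf 1_b-\mathbf 1_a$.

Let $\varphi$ be a locally strategy-proof random scf. A \emph{step} replaces one voter's report $P$ by an adjacent preference $Q$. Suppose that it moves $b$ above $a$. Local strategy-proofness, applied in both directions, shows that every common upper contour set of $P$ and $Q$ keeps its probability. So only the probabilities of $a$ and $b$ can change. The constraint at $P$ then shows that the lottery changes by $\lambda(\mathbf 1_b-\mathbf 1_a)$ for some $\lambda\geq0$.

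Call $\lambda[a,b]$ the \emph{flow} of the step. The flow of a sequence of steps is the sum of their flows. Its image under $\partial$ is the total change in the lottery.

For a walk $\gamma=(P^0,\ldots,P^l)$ in $\D$, define
\[
\tau(\gamma)=\sum_{j=1}^l\big[r_1(P^{j-1}),r_1(P^j)\big].
\]

\begin{lemma}\label{L4}
Let $\varphi$ be a locally strategy-proof random scf that satisfies no veto power. Suppose that all voters start at $P^0$ and each follows $\gamma$, with the steps of different voters interleaved in any way. Then the total flow is $\tau(\gamma)$.
\end{lemma}

\begin{proof}
Exchange two consecutive steps taken by different voters. The resulting change in the total flow is a combination of at most two basis vectors, and $\partial$ maps it to zero. The images of two distinct basis vectors under $\partial$ are linearly independent, so the change is zero. Any two interleavings are related by such exchanges. Hence they have the same flow.

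Now let all voters take their first step, then all take their second step, and so on. The steps in round $j$ all swap the same pair, so the flow of the round is a multiple of one basis vector. By unanimity, the outcome is $r_1(P^{j-1})$ before the round and $r_1(P^j)$ after it. If these tops are equal, the flow of the round is zero. If they differ, they are the swapped pair. In both cases the flow is $[r_1(P^{j-1}),r_1(P^j)]$.
\end{proof}

\subsubsection*{2.2 The Proof of Theorem \ref{thm:2}}

\begin{proof}
(i)$\Rightarrow$(ii). The tops of adjacent preferences are equal or form an edge. So Lemma \ref{L3} applies to $\Gloc$ on each component of $\D$. This gives $\eta=1/2$ when $\D$ is connected, and Lemma \ref{L2} gives (ii) in general.

(ii)$\Rightarrow$(iii). If $n>1/\eta$, then $\eta$-unanimity implies no veto power.

(iii)$\Rightarrow$(iv) is immediate.

(iv)$\Rightarrow$(i). Let $\D'$ be a component of $\D$. Let $\gamma$ be a walk in $\D'$ whose two ends have the same top $a$. Let the voters follow $\gamma$ one after another, each finishing before the next begins. At every stage at least $n-1$ voters rank $a$ first, so the outcome is always $a$ and the flow is zero. By Lemma \ref{L4}, $\tau(\gamma)=0$.

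Fix $P^*\in\D'$. For a vertex $a$ of $G(\D')$, let $\psi(a)=\tau(\gamma)$, where $\gamma$ is any walk from $P^*$ to a preference with top $a$. This is well defined, since the reverse of one such walk followed by another is a walk whose ends have the same top. For every edge $\{a,b\}$ of $G(\D')$ we have $\psi(b)-\psi(a)=[a,b]$. Summing around a cycle would show that a signed sum of distinct basis vectors is zero, which is impossible. So the connected graph $G(\D')$ is a tree.

Finally, (ii) is case (a) of Theorem \ref{thm:1} for $\Gloc$. If $\D$ is not top-acyclic, case (b) therefore holds.
\end{proof}

\subsubsection*{2.3 The Proof of Theorem \ref{thm:3} and Corollary \ref{cor}}

\begin{lemma}\label{L5}
Let $f$ be a locally strategy-proof scf. Suppose that each voter is confined either to one preference or to two adjacent preferences. Then $f$ takes at most two values on the resulting set of profiles.
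\end{lemma}

\begin{proof}
For a voter with two preferences, call the two alternatives that they rank differently her \emph{pair}. Say that a profile \emph{favours} $a$ if every voter whose pair contains $a$ reports the preference with $a$ higher. A step can change the outcome only if it moves the current outcome down. So if $a$ is selected at some profile in the set, it is selected at every profile that favours $a$.

Suppose that three distinct alternatives $a,b,c$ are selected. Consider a profile at which the voters with pair $\{a,b\}$ put $a$ higher, those with pair $\{b,c\}$ put $b$ higher, and those with pair $\{c,a\}$ put $c$ higher. Let every voter whose pair contains exactly one of $a,b,c$ put that alternative higher. Let $z$ be the outcome.

If $z\notin\{c,a\}$, then switching the voters with pair $\{c,a\}$ leaves the outcome equal to $z$. But the new profile favours $a$, so its outcome is $a$, a contradiction. Hence $z\in\{c,a\}$. In the same way, $z\in\{a,b\}$ and $z\in\{b,c\}$. This is impossible.
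\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
Sufficiency, with $\eta=1/2$, is Lemma \ref{L3}. For necessity, suppose that (a) holds for $\eta$. Take $n>|\D|/\eta$ and an anonymous, $\eta$-unanimous and $\Gamma$-strategy-proof scf $f:\D^n\to A$. It selects any alternative that all but at most $|\D|$ voters rank first. In particular, it is locally strategy-proof and satisfies no veto power. By Theorem \ref{thm:2}, $G(\D)$ is a tree.

Let $(P,Q)\in\Gamma$, and let $\gamma=(P=P^0,\ldots,P^l=Q)$ be a path in $\D$, so that $l<|\D|$. Let $(a^1,\ldots,a^s)$ be the path in $G(\D)$ from $r_1(P)$ to $r_1(Q)$. The tops along $\gamma$ form a walk in a tree, so after cancellation
\begin{equation}\label{eq:tau}
\tau(\gamma)=\sum_{j=1}^{s-1}[a^j,a^{j+1}].
\end{equation}

Let all voters follow $\gamma$ in rounds $t=1,\ldots,n+l-1$, where voter $i$ takes her $j$th step in round $i+j-1$. In a round $t<l$, fewer than $l$ voters have left $P$. In a round $t>n$, fewer than $l$ voters have yet to reach $Q$. In either case the outcome is constant during the round, and the flow is zero.

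Consider a round $t$ with $l\leq t\leq n$. Let $a$ be the outcome before it and $b$ the outcome after it. Each of the $l$ steps of $\gamma$ is taken by exactly one voter, and these voters are distinct. By Lemma \ref{L5}, at most two outcomes occur during the round, so its flow is $[a,b]$. The round changes the vote counts by $e_Q-e_P$, exactly as if voter $t$ alone had replaced $P$ by $Q$. By anonymity and $\Gamma$-strategy-proofness, either $a=b$ or $a\,P\,b$.

By Lemma \ref{L4}, $\tau(\gamma)$ is therefore a sum of terms $[a,b]$ with $a\,P\,b$. Comparing coefficients with \eqref{eq:tau} gives $a^j\,P\,a^{j+1}$ for all $j<s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By minimal richness, the condition in Theorem \ref{thm:3} for $\Gall$ says that $G(\D)$ is a tree with vertex set $A$ on which $\D$ is single-peaked. Conversely, suppose that $\D$ is single-peaked on a tree $T$. The first two alternatives of each preference are neighbours in $T$, so every edge of $G(\D)$ is an edge of $T$. Since $G(\D)$ is connected and has vertex set $A$, it equals $T$. The corollary now follows from Theorems \ref{thm:1} and \ref{thm:3}.
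\end{proof}

\end{document}
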